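# THE COUNTERFACTUAL QUERY COST OF PERFECTLY TRUTHFUL CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibration measure that sees only the forecasts made along the realized outcome sequence cannot be perfectly truthful, complete, and sound. With the whole forecast tree, these requirements become compatible for constant forecasts of i.i.d. outcomes. We determine what happens between the two extremes. Let a randomized, adaptive evaluator query the forecasts at $q$ histories that did not occur. For any finite outcome set and horizon $T$, the largest possible ratio between the expected error of a fixed wrong forecast and that of the true one, over perfectly truthful measures, is exactly $\rho^{\min(q+1,T)}$. Here $\rho$ is the largest odds ratio between the two forecasts. The upper bound needs no continuity, boundedness, or deterministic completeness. Together with a new construction, it shows that the three requirements are compatible if and only if $q\to\infty$. More precisely, truthful error $\varepsilon_TT=o(T)$ is attainable if and only if $\log(1/\varepsilon_T)=o(\min(q+1,T))$. The proof shows that the Bayes risk of a truthful $q$-query measure is additive over windows of $q+1$ rounds. Finally, if soundness must hold for miscalibrated transcripts whatever the unrealized forecasts are, then even the whole tree does not suffice.

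## 1 INTRODUCTION

A forecaster is calibrated when the frequencies of outcomes agree with the probabilities it announced for them (Dawid, 1982; Foster & Vohra, 1998). Once forecasters are ranked by a numerical measure of calibration, that measure also shapes what they announce. Haghtalab et al. (2024) therefore asked for a measure with three properties. Honest conditional probabilities should minimize expected error (*perfect truthfulness*). The correct constant forecast of i.i.d. outcomes should have error $o(T)$ over $T$ rounds (*completeness*). An incorrect constant forecast should have error $\Omega(T)$ (*soundness*).

Dewasurendra (2026) and, independently, Gokul et al. (2026) proved that no measure has all three properties. Both results concern binary outcomes and an evaluator that sees only the forecasts along the realized path. Dewasurendra also showed that a squared-count score has all three properties when the evaluator reads the full forecast tree, which has $2^T-1$ nodes. That paper leaves open the case of a bounded number of queries to unrealized histories, as well as the case of more than two outcomes.

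Queries of this kind are natural when the forecaster is a program. An evaluator can run an autoregressive model on a few prefixes of its choice, but not on all of them. We find how much each query is worth.

**Theorem 1 (Informal).** *Fix a finite outcome set, and allow the evaluator $q=q(T)$ adaptive, randomized queries to unrealized histories.*

1. *On i.i.d. outcomes with law $\alpha$, every perfectly truthful measure charges the constant forecast $\beta$ at most $\rho(\alpha,\beta)^{\min(q+1,T)}$ times what it charges the truth. This holds for all full-support $\alpha,\beta$, and the factor is attained.*
2. *A perfectly truthful, complete, and sound measure exists if and only if $q\to\infty$. Its truthful error can be $\varepsilon_TT=o(T)$ if and only if $\log(1/\varepsilon_T)=o(\min(q+1,T))$.*
3. *No number of queries lets a perfectly truthful and complete measure assign linear error to miscalibrated transcripts regardless of the unrealized forecasts.*

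For example, truthful error $O(\sqrt T)$ requires $\omega(\log T)$ queries, and the same budget already permits truthful error $O(1)$. The main theorem of Dewasurendra (2026) follows from the binary case of part 1 with $q=0$.

The earlier proofs rely on the score of a leaf being unaffected by forecasts on other branches. A single random query destroys this property, because the expected score can then depend on every node of the tree. Our first step shows that truthfulness brings back a weaker form of locality. A $q$-query score has vanishing mixed differences of order $q+1$. Its Bayes risk cannot depend on a forecast at a history of probability zero. Together these facts force the Bayes risk to be a sum over windows of $q+1$ consecutive rounds.

The windows overlap. Their individual entropies need not be concave, and their individual losses need not be nonnegative, so we cannot compare two forecasts one node at a time. Instead we write the true law as a mixture in which each round independently follows either the wrong forecast or a compensating one. Conditionally on the outcomes, each window follows the wrong forecast throughout with probability at least about $\rho^{-(q+1)}$. A gluing argument turns this statement about single windows into an inequality for the whole score, with no loss in the constant.

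**Contributions.** We prove:

- A window-additive representation of perfectly truthful $q$-query measures, for every finite outcome set and with no regularity assumption (Theorem 3).
- The exact separation ratio for every budget, horizon, and pair of full-support constant forecasts (Theorem 6). Impossibility for bounded budgets follows (Corollary 7).
- A characterization of the attainable truthful error rates (Theorem 8). The matching measure examines a single counterfactual path, and does so only with probability $\varepsilon_T$.
- An impossibility theorem for full-tree evaluators under transcript soundness (Theorem 10).

## 2 Related work

**Truthful calibration.** Haghtalab et al. (2024) gave a complete and sound measure that is truthful up to a constant factor. Qiao & Zhao (2025) studied truthfulness together with decision-theoretic guarantees, and Hartline et al. (2026) obtained perfect truthfulness in the batch setting.

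Two papers are closest to ours. Dewasurendra (2026) proved that the Bayes risk of a bounded truthful realized-path measure is a sum of binary node entropies. Assuming deterministic completeness, that paper deduced that some fixed wrong forecast of fair coins costs at most twice the truth. We take from it the plan of representing the Bayes risk first and then differentiating.

Gokul et al. (2026) proved impossibility by a hybrid argument that needs truthfulness only for independent outcomes, under stronger notions of completeness and soundness. Their Appendix A bounds the cost of a constant misreport by the odds ratio times the truthful cost. This is the binary, $q=0$ case of our bound for constant forecasts. They also construct measures that are truthful up to a factor $1+\exp(-\Omega(T^{1-\epsilon}))$. Our Section 7 uses their miscalibrated distribution. Unlike their main theorem, our negative results assume truthfulness for dependent outcomes too. Appendix E shows that this assumption is necessary as soon as one query is allowed.

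| Result | Queries | Outcomes | Soundness | Perfect truth with completeness |
|---|---|---|---|---|
| Dewasurendra (2026) | $0$ | binary | product | impossible |
| Gokul et al. (2026) | $0$ | binary | product or transcript | impossible |
| Dewasurendra (2026) | full tree | binary | product | possible |
| This work | any $q$ | any finite set | product | possible iff $q\to\infty$ |
| This work | full tree | any finite set | transcript | impossible |

Table 1: Known and new results, by the amount of counterfactual access.

**Proper scores and locality.** We use the correspondence between proper scores and supergradients of concave functions (Savage, 1971; Gneiting & Raftery, 2007). Dawid et al. (2012) decompose the entropy of regular scores that are local with respect to a given graph. Here no graph is given, and locality has to be derived from the query budget. Frongillo et al. (2022) relate the number of samples drawn from a generative model to the polynomial degree of a proper loss. Our mixed-difference identity is the familiar fact that a depth-$q$ decision tree has degree at most $q$ (Nisan & Szegedy, 1994). The gluing of consistent marginals is classical (Vorob'ev, 1962).

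**Testing forecasters.** The restriction to realized forecasts is the prequential principle of Dawid (1984). Work on expert testing shows that access to other forecasts can determine whether an ignorant forecaster is able to pass a test (Dekel & Feinberg, 2006; Olszewski & Sandroni, 2008). Our question concerns the incentives of an informed forecaster. The measure in Section 6 combines a likelihood-ratio test against a Bayesian mixture, as in Pomatto (2021), with the excess-mass criterion for choosing a set (Müller & Sawitzki, 1991).

## 3 Setup

Let $\mathcal Y$ be a fixed set of $K\ge2$ labels. The *nodes* are the histories $u\in\mathcal Y^{<T}$, and the *leaves* are the sequences $x\in\mathcal Y^T$. We write $u\prec x$ if $u$ is a proper prefix of $x$. Such nodes are *on the path* of $x$, and all others are *off the path*.

A *tree* $A$ assigns a forecast $A_u\in\Delta(\mathcal Y)$ to each node. It induces the law
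$$Q_A(x)=\prod_{t=1}^T A_{x_{<t}}(x_t).$$
A forecast or a tree is *interior* if all of its entries are positive.

The forecaster fixes $A$ in advance. A *$q$-query evaluator* receives $x$ and all forecasts on its path. It reads at most $q$ further forecasts, chosen adaptively, and outputs a nonnegative number. It may use a random seed whose law does not depend on $(x,A)$, and the budget applies to every run. We write $M_T(x,A)$ for the expected output, which we assume exists and is finite. A *$q$-query measure* is a family $M=(M_T)$ arising in this way, where $q$ may depend on $T$. It is *bounded* if all outputs lie in $[0,T]$. The usual model is $q=0$.

Define
$$\operatorname{err}(P,A)=\mathbb E_{X\sim P}M_T(X,A),\qquad L_T(\alpha,\beta)=\operatorname{err}(\alpha^{\otimes T},\bar\beta),$$
where $\bar\beta$ is the tree that reports $\beta$ at every node. Throughout,
$$k=\min(q+1,T).$$

**Definition 2 (Truthfulness, completeness, and soundness).** A measure is

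- *perfectly truthful* if $\operatorname{err}(Q_A,A)\le\operatorname{err}(Q_A,B)$ for all $T$ and all trees $A,B$;
- *deterministically complete* if $M_T(x,A)=0$ whenever $Q_A(x)=1$;
- *product-complete* if $L_T(\alpha,\alpha)=o(T)$ for each fixed $\alpha$;
- *product-sound* if $\liminf_T L_T(\alpha,\beta)/T>0$ for each fixed pair $\alpha\ne\beta$.

For $K=2$ and $q=0$, these are the conditions used by Dewasurendra (2026). The representation and the upper bounds in Sections 4 and 5 use truthfulness only for interior $A$ and $B$.

It is convenient to work with unnormalized laws $z\in\mathbb R_+^{\mathcal Y^T}$. Let $z(u)$ be the mass of the leaves extending $u$, let $z^u$ be the restriction of $z$ to those leaves, and let $\delta_x$ be the unit mass at $x$. The tree $\tau(z)$ reports $z(uc)/z(u)$ for label $c$ at node $u$, and reports the uniform forecast if $z(u)=0$. The *entropy*, or Bayes risk, is
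$$H(z)=\inf_{B\text{ interior}}\ \sum_x z(x)M_T(x,B). \tag{1}$$
It is continuous, concave, and positively homogeneous. If $M$ is perfectly truthful and $A$ is interior, then $H(Q_A)=\operatorname{err}(Q_A,A)$, and $M_T(\cdot,A)$ is a supergradient of $H$ at $Q_A$. Appendix A verifies these facts.

## 4 The window-additive representation

For a node $u$, put $k_u=\min(q+1,T-|u|)$. Let $P[u]$ be the conditional law under $P$ of the next $k_u$ labels after $u$. For $u\prec x$, let $x[u]$ be the $k_u$ labels of $x$ that follow $u$.

**Theorem 3 (Window-additive entropy).** *Fix $T$ and a perfectly truthful $q$-query measure. There are positively homogeneous functions $h_u:\mathbb R_+^{\mathcal Y^{k_u}}\to\mathbb R_+$ such that every law $P$ satisfies*
$$H(P)=\sum_xP(x)H(\delta_x)+\sum_{u:\,P(u)>0}P(u)\,h_u(P[u]). \tag{2}$$
*Call an interior tree $A$ regular if each $h_u$ is differentiable at $Q_A[u]$. Lebesgue-almost every interior tree is regular, and every regular tree satisfies*
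$$M_T(x,A)=H(\delta_x)+\sum_{u\prec x}\partial_{x[u]}h_u(Q_A[u])\qquad\text{for all }x. \tag{3}$$

For fixed $x$, each term of Equation (3) involves forecasts from at most $k$ consecutive rounds. This holds even though the evaluator may query any nodes it likes. The reason is the following lemma.

**Lemma 4 (Distant forecasts).** *Fix a perfectly truthful $q$-query measure, a leaf $y$, and $s\ge0$. Suppose a node $v$ and at least $q$ of its proper ancestors are off the path of $y$. Then, on the set of all trees,*
$$F(A)=H(Q_A+s\delta_y)-H(Q_A)$$
*does not depend on $A_v$.*

Adding mass to $y$ changes only the forecasts on its path. Thus $F$ is an integral of $q$-query scores, and its mixed difference in $v$ and the $q$ ancestors vanishes. We take the difference at each ancestor toward a forecast that makes $v$ unreachable. All terms then cancel in pairs, except for the difference at $v$ alone. Appendix B has the full proof.

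To pass from the lemma to the theorem, consider the entropy removed by learning the label that follows $u$:
$$J_u(z)=H(z^u)-\sum_{c\in\mathcal Y}H(z^{uc}). \tag{4}$$
We can build $z^u$ from $z^{uc}$ by adding the leaves under the other children one at a time. By Lemma 4, none of these increments depends on forecasts deep below $uc$. So $J_u$ depends only on the masses $k_u$ levels below $u$. Summing over $u$ gives Equation (2), and differentiating gives Equation (3). Appendix C carries this out.

## 5 Bounded access contradicts soundness

The terms of Equation (3) may be negative. The next lemma needs only their sum to be nonnegative.

**Lemma 5 (Window comparison).** *Let $1\le k\le T$. Suppose $f:\{0,1\}^T\to\mathbb R_+$ is a sum of real functions, each depending on at most $k$ consecutive coordinates. If $m_1,\dots,m_T$ are independent bits with $\Pr[m_t=1]\ge\lambda\ge0$, then*
$$\mathbb E f(m)\ge\lambda^kf(1,\dots,1).$$

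Nonnegativity alone would give the factor $\lambda^T$. To obtain $\lambda^k$, we remove that much mass from the all-ones pattern in each window and glue the remainders into one nonnegative measure. Appendix D gives the proof.

For interior trees, define
$$\rho(A,B)=\max_{u,c}\frac{A_u(c)}{B_u(c)}\cdot\max_{u,c}\frac{B_u(c)}{A_u(c)},$$
and write $\rho(\alpha,\beta)=\rho(\bar\alpha,\bar\beta)$. For two labels, $\rho(\alpha,\beta)$ is the odds ratio, oriented to be at least one.

**Theorem 6 (Exact separation ratio).** *Every perfectly truthful $q$-query measure satisfies, for all $T$ and all interior trees $A,B$,*
$$\operatorname{err}(Q_A,B)\le\rho(A,B)^{k}\operatorname{err}(Q_A,A),\qquad k=\min(q+1,T). \tag{5}$$
*Conversely, fix $q$, $T$, and interior $\alpha\ne\beta$. Some bounded, perfectly truthful, deterministically complete measure with a deterministic $q$-query evaluator has*
$$L_T(\alpha,\beta)=\rho(\alpha,\beta)^kL_T(\alpha,\alpha)>0.$$

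*Proof.* **Mixing two trees.** Let $B,C$ be interior trees. For $m\in\{0,1\}^T$, let $D^m$ use the forecasts of $B$ in the rounds with $m_t=1$ and those of $C$ in the other rounds. Suppose for now that all $2^T$ trees $D^m$ are regular. Fix $\theta\in(0,1)$ and set
$$A=\theta B+(1-\theta)C,\qquad \lambda=\theta\min_{u,c}\frac{B_u(c)}{A_u(c)},$$
where the mixture is taken at each node.

Draw independent bits $m_t\sim\operatorname{Ber}(\theta)$, and then draw $X\sim Q_{D^m}$. The probability of the pair $(m,x)$ is
$$\prod_{t=1}^T\big[\theta B_{x_{<t}}(x_t)\big]^{m_t}\big[(1-\theta)C_{x_{<t}}(x_t)\big]^{1-m_t}.$$
Hence $X\sim Q_A$. Given $X=x$, the bits are still independent, and
$$\Pr[m_t=1\mid X=x]=\frac{\theta B_{x_{<t}}(x_t)}{A_{x_{<t}}(x_t)}\ge\lambda .$$
By Equation (3), Lemma 5 applies to $m\mapsto M_T(x,D^m)$, whose value at the all-ones vector is $M_T(x,B)$. Therefore
$$H(Q_A)=\mathbb E M_T(X,A)\ \ge\ \mathbb E M_T(X,D^m)\ \ge\ \lambda^k\operatorname{err}(Q_A,B). \tag{6}$$
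The first inequality is truthfulness conditional on $m$. The second is Lemma 5 conditional on $X$.

**Almost every report.** Each $D^m$ is a coordinate projection of $(B,C)$. So all the $D^m$ are regular for almost every pair $(B,C)$. By Fubini's theorem, there is a full-measure set $\mathcal G$ of interior trees $B$ for which this holds for almost every $C$.

Fix $B\in\mathcal G$ and any $\theta\in(0,1)$. The two outer expressions in Equation (6) are continuous in $C$, so the inequality between them holds for every interior $C$. Given any interior $A$, choose
$$0<\theta<\min_{u,c}\frac{A_u(c)}{B_u(c)}\le1,\qquad C=\frac{A-\theta B}{1-\theta}.$$
This $C$ is an interior tree. As $\theta$ increases to the displayed minimum, $\lambda$ tends to $1/\rho(A,B)$. This proves Equation (5) for $B\in\mathcal G$.

**Every report.** Let $A,B$ be any interior trees, and put $P=Q_A$ and $z=Q_B$. The positive vectors $z'$ with $\tau(z')\in\mathcal G$ are dense in the positive orthant. For each small $\eta>0$, choose one with
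$$(1-\eta)\eta P<z-z'<\eta P$$
in every coordinate, and let $B'=\tau(z')$. Adding the truthfulness inequalities for $z$ and $z'$ gives
$$\langle z-z',M_T(\cdot,B)\rangle\le\langle z-z',M_T(\cdot,B')\rangle.$$
Since scores are nonnegative,
$$(1-\eta)\operatorname{err}(P,B)\le\operatorname{err}(P,B')\le\rho(A,B')^k\operatorname{err}(P,A).$$
As $\eta\to0$ we have $B'\to B$, and Equation (5) follows.

**Tightness.** Let label $c$ maximize $\beta(c)/\alpha(c)$, and let label $d$ maximize $\alpha(d)/\beta(d)$. They are distinct because $\alpha\ne\beta$. For $j\in\{c,d\}$, let $j^k$ be the string of $k$ copies of $j$, and put
$$\ell_j(x)=\beta(j)^{-k}\,\mathbf 1[x_{1:k}=j^k].$$
The evaluator charges $\ell_c(x)$ if $\mathbb E_{Q_A}\ell_c<\mathbb E_{Q_A}\ell_d$, and charges $\ell_d(x)$ otherwise. A truthful report selects the loss with the smaller true expectation, so the measure is perfectly truthful. Under a point mass one of the two expectations is zero, so it is deterministically complete.

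If $x$ begins with neither string, the output is zero. If it begins with one of them, the evaluator needs only the probability of the other. The root forecast is known, so $k-1\le q$ queries suffice.

The report $\bar\beta$ produces a tie and selects $\ell_d$, whereas $\bar\alpha$ selects $\ell_c$. Thus
$$L_T(\alpha,\beta)=\Big(\frac{\alpha(d)}{\beta(d)}\Big)^k,\qquad L_T(\alpha,\alpha)=\Big(\frac{\alpha(c)}{\beta(c)}\Big)^k,$$
and their ratio is $\rho(\alpha,\beta)^k$. Multiplying by a positive constant makes the measure bounded. □

**Corollary 7 (Bounded-query impossibility).** *If $q(T)$ does not tend to infinity, no $q$-query measure is perfectly truthful, product-complete, and product-sound. In fact, under perfect truthfulness, completeness at an interior $\alpha$ makes soundness fail at $(\alpha,\beta)$ for every interior $\beta\neq\alpha$.*

*Proof.* Along an infinite sequence of horizons, $q(T)\le q_0$ for some constant $q_0$. Along that sequence, $L_T(\alpha,\beta)\le\rho(\alpha,\beta)^{q_0+1}L_T(\alpha,\alpha)=o(T)$. □

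## 6 A growing budget restores possibility

The extremal measure in Theorem 6 is tailored to one pair $(\alpha,\beta)$. We now give a single measure that separates all pairs and attains every rate that Theorem 6 permits.

**Theorem 8 (Attainable truthful error).** *Let $\varepsilon_T\in(0,1)$ tend to zero, and let $k=\min(q(T)+1,T)$. The following are equivalent.*

*(a) $\log(1/\varepsilon_T)=o(k)$.*

*(b) Some perfectly truthful, product-sound $q$-query measure has $L_T(\alpha,\alpha)=O(\varepsilon_TT)$ for at least one interior $\alpha$.*

*(c) Some bounded, perfectly truthful, deterministically complete, product-sound $q$-query measure has $\operatorname{err}(Q_A,A)\le\varepsilon_TT$ for every $T$ and every tree $A$.*

*Proof.* Clearly (c) implies (b). Assume (b), and fix an interior $\beta\ne\alpha$. Soundness and Theorem 6 give
$$\log(1/\varepsilon_T)\le k\log\rho(\alpha,\beta)+O_{\alpha,\beta}(1).$$
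The left side diverges, so $k\to\infty$ and $\limsup_T k^{-1}\log(1/\varepsilon_T)\le\log\rho(\alpha,\beta)$. Letting $\beta\to\alpha$ proves (a).

Now assume (a), so that again $k\to\infty$, and write $\varepsilon=\varepsilon_T$. The *type* of a string in $\mathcal Y^k$ is its vector of label counts. There are $N\le(k+1)^K$ types. Let $R$ be the law that picks a uniform type and then a uniform string of that type. Define
$$G_A=\{w\in\mathcal Y^k: Q_A(w)\ge\varepsilon R(w)\}.$$

Let $w=x_{1:k}$. The realized forecasts determine whether $w\in G_A$. With probability $1-\varepsilon$, the evaluator outputs $\frac T2\mathbf 1[w\notin G_A]$. With probability $\varepsilon$, it draws $W\sim R$, computes $Q_A(W)$ with at most $k-1$ queries, and outputs
$$\frac T2\Big(\mathbf 1[w\notin G_A]+\mathbf 1[W\in G_A]-\mathbf 1[W=w]\Big).$$
If $W=w$, the first two indicators sum to one. So every output lies in $[0,T]$. The expected output is
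$$M_T(x,A)=\frac T2\Big(\mathbf 1[w\notin G_A]+\varepsilon R(G_A)-\varepsilon R(w)\Big). \tag{7}$$

For a true law $P$, this gives
$$\frac2T\operatorname{err}(P,A)=\sum_{w\notin G_A}P(w)+\sum_{w\in G_A}\varepsilon R(w)-\varepsilon\sum_wP(w)R(w).$$
The last sum does not depend on $A$. If $Q_A=P$, each $w$ contributes $\min\{P(w),\varepsilon R(w)\}$ to the first two sums, which is the least possible. So the measure is perfectly truthful, and its truthful error is at most $\varepsilon T/2$. If $Q_A(x)=1$, then $G_A=\{x_{1:k}\}$ and Equation (7) is zero.

For soundness, fix $\alpha\ne\beta$ and a label $c$ with $\gamma=|\alpha(c)-\beta(c)|>0$. Under $\alpha^{\otimes T}$, with probability tending to one, the frequency of $c$ in $w$ is within $\gamma/2$ of $\alpha(c)$. For each such $w$, Hoeffding's inequality gives
$$\frac{\beta^{\otimes k}(w)}{R(w)}=N\,\beta^{\otimes k}\{w':w'\text{ has the type of }w\}\le(k+1)^Ke^{-\gamma^2k/2}.$$
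By (a), this is less than $\varepsilon$ for all large $T$. Then $w\notin G_{\bar\beta}$, and Equation (7) is at least $(1-\varepsilon)T/2$. Hence $L_T(\alpha,\beta)\ge(1/2-o(1))T$. □

Equation (7) is also at least $(1-\varepsilon)T/2$ whenever $Q_A(x_{1:k})=0$. So this measure satisfies the remaining soundness clause of Haghtalab et al. (2024), which demands linear error for forecasts that are certain and wrong in every round.

**Corollary 9 (Query threshold).** *A perfectly truthful, product-complete, product-sound $q$-query measure exists if and only if $q(T)\to\infty$. In that case it can be taken bounded and deterministically complete, with a deterministic evaluator.*

*Proof.* Necessity is Corollary 7. For sufficiency, use Equation (7) with block length $n=\min(\lfloor\log_K(q+1)\rfloor,T)$ in place of $k$, and with $\varepsilon=1/(n+1)$. There are fewer than $K^n\le q+1$ nodes of depth less than $n$. The evaluator reads all of them and outputs Equation (7) exactly. Since $n\to\infty$ and $\log(n+1)=o(n)$, the analysis above applies. At the finitely many horizons with $n=0$, output zero. □

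The threshold concerns the worst-case number of queries. With $k=T$ and $\varepsilon_T=e^{-\sqrt T}$, the evaluator of Theorem 8 makes at most $Te^{-\sqrt T}$ queries in expectation. Counterfactual checks can therefore be very rare, provided they are long when they occur.

## 7 Full-tree access does not give transcript soundness

Product soundness concerns trees that report $\beta$ everywhere. One may instead want a miscalibrated record to be penalized whatever the forecaster would have said at other histories.

Call a finitely supported law $\mathcal D$ on pairs $(p,Y)\in\Delta(\mathcal Y)\times\mathcal Y$ *miscalibrated* if, with positive probability, the conditional law of $Y$ given $p$ differs from $p$. Call a measure *transcript-sound* if, for each such $\mathcal D$ and i.i.d. pairs $(p_t,X_t)\sim\mathcal D$,
$$\mathbb E\,\inf\{M_T(X,A):A_{X_{<t}}=p_t\text{ for all }t\}=\Omega(T).$$
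For binary outcomes and $q=0$, this is the soundness notion of Gokul et al. (2026), rescaled by $T$ and restricted to finite supports.

Fix an interior $\alpha$ and a label $c$. For a leaf $x$, let $B^x$ be the tree that reports the point mass at $x_t$ at node $x_{<t}$ whenever $x_t\ne c$. At every other node it reports $\alpha$. Along $x$, each report of $\alpha$ is followed by the outcome $c$.

**Theorem 10 (Full-tree impossibility).** *Every perfectly truthful real-valued function $M_T(x,A)$ of the outcomes and the full tree satisfies*
$$\mathbb E_{X\sim\alpha^{\otimes T}}M_T(X,B^X)\le L_T(\alpha,\alpha). \tag{8}$$
*Consequently, for any query budget, no measure is perfectly truthful, product-complete, and transcript-sound.*

*Proof.* We use induction on $T$. For $T=0$ there is one leaf and one tree, and equality holds.

Let $T\ge1$ and $Y\sim\alpha^{\otimes(T-1)}$. For a label $d$ and a tree $B$ of depth $T-1$, let $[d,B]$ be the tree with $B$ below child $d$ and $\bar\alpha$ below the other children. Its root forecast is $\alpha$ if $d=c$, and is the point mass at $d$ otherwise. Then $B^{dy}=[d,B^y]$. Define scores of depth $T-1$ by
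$$S_d(y,B)=M_T(dy,[d,B])\qquad(d\ne c),$$
$$S_c(y,B)=\alpha(c)M_T(cy,[c,B])+\sum_{d\ne c}\alpha(d)\,\mathbb E M_T(dY,[c,B]).$$
For every label $d$ and all trees $A,B$ of depth $T-1$,
$$\sum_yQ_A(y)S_d(y,B)=\operatorname{err}(Q_{[d,A]},[d,B]).$$
So each $S_d$ is perfectly truthful.

For $d\ne c$, the tree $[d,\bar\alpha]$ is truthful for the law of $dY$. Truthfulness and the induction hypothesis give, for every $B$,
$$\mathbb E M_T(dY,[c,B])\ge\mathbb E S_d(Y,\bar\alpha)\ge\mathbb E S_d(Y,B^Y)=\mathbb E M_T(dY,B^{dY}).$$
Apply the induction hypothesis to $S_c$ and substitute this bound:
$$L_T(\alpha,\alpha)=\mathbb E S_c(Y,\bar\alpha)\ge\mathbb E S_c(Y,B^Y)\ge\sum_{d\in\mathcal Y}\alpha(d)\,\mathbb E M_T(dY,B^{dY}).$$
This is Equation (8).

The forecast–outcome pairs of $B^X$ along $X$ are i.i.d. Their common law is miscalibrated, since the forecast $\alpha$ is always followed by $c$. Transcript soundness would make the left side of Equation (8) linear, while product completeness makes the right side $o(T)$. □

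For binary realized-path measures, Equation (8) is the inequality behind Theorem 4.1 of Gokul et al. (2026). Theorem 10 shows that it survives unrestricted access to the tree.

The total bias of $B^X$ on label $c$ has expectation $\alpha(c)(1-\alpha(c))T$. Hence no perfectly truthful, product-complete measure can dominate a positive multiple of the absolute total bias, even up to an additive $o(T)$. The same is then true of the unnormalized expected and smooth calibration errors, each of which is at least the absolute total bias.

## 8 Discussion

Until the budget reaches $T-1$, each counterfactual query multiplies the best possible separation of two constant forecasts by exactly their odds ratio. The realized-path impossibility is thus the first case of a law that holds for every budget, and product soundness becomes possible with any budget that diverges. Transcript soundness behaves differently. Its conflict with perfect truthfulness persists when the evaluator knows the entire tree, so the positive results of Section 6 cannot be strengthened to that notion.

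Two questions remain. Our rate-optimal measure is randomized, and its direct deterministic implementation uses exponentially more queries. We do not know the best rate for deterministic evaluators, although their threshold and their ratio for each fixed pair are the same. It would also be useful to identify which classes of forecast trees, beyond the constant ones, a truthful and complete measure can soundly reject.

## A ENTROPY PRELIMINARIES

We use two standard facts (Rockafellar, 1970, Sections 24–25). A finite concave function on an open convex set is differentiable almost everywhere, and at such points the gradient is its only supergradient. On an open interval, the increments of a finite concave function are the integrals of any selection of its supergradients.

Equation (1) defines $H$ as an infimum of linear functions with finite nonnegative coefficients. So $H$ is finite, nonnegative, nondecreasing, positively homogeneous, concave, superadditive, and upper semicontinuous on the closed orthant.

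It is also lower semicontinuous there. If $z_n\to z$ and $0<\eta<1$, then eventually $z_n\ge(1-\eta)z$ in every coordinate, and so $H(z_n)\ge(1-\eta)H(z)$.

Suppose $M$ is perfectly truthful and $z$ is strictly positive. Then the infimum in Equation (1) is attained at $\tau(z)$. For every $z'$,
$$H(z')\le\langle z',M_T(\cdot,\tau(z))\rangle=H(z)+\langle z'-z,M_T(\cdot,\tau(z))\rangle.$$
Thus $M_T(\cdot,\tau(z))$ is a supergradient at $z$. Restricting to the line through $z$ in direction $\delta_y$ gives, for $s\ge0$,
$$H(z+s\delta_y)-H(z)=\int_0^sM_T\big(y,\tau(z+\sigma\delta_y)\big)\,d\sigma. \tag{9}$$
The integrand is monotone in $\sigma$, so no measurability assumption on the forecasts is needed.

## B PROOF OF THE DISTANT-FORECAST LEMMA

Let $v_0=v$, and let $v_1,\dots,v_q$ be distinct proper ancestors of $v$ that are off the path of $y$. Take two trees $A,A'$. For $I\subseteq\{0,\dots,q\}$, let $A^I$ use the forecast of $A'$ at the nodes $v_i$ with $i\in I$, and the forecast of $A$ elsewhere.

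We first show that
$$\sum_I(-1)^{|I|}M_T(y,A^I)=0. \tag{10}$$
Fix the evaluator's seed. Its run on $(y,A^I)$ leaves at least one of the $q+1$ nodes $v_i$ unread. Let $i(I)$ be the least such index. Toggling $i(I)$ in $I$ leaves the entire run unchanged, including its output and its least unread index. This pairs the sets $I$ so that paired terms cancel. Averaging over the seed proves Equation (10).

Now suppose $A$ and $A'$ are interior, and fix $\sigma\ge0$. The tree $\tau(Q_{A^I}+\sigma\delta_y)$ agrees with $A^I$ off the path of $y$. At a node $u\prec y$, it gives label $c$ the probability
$$\frac{Q_{A^I}(uc)+\sigma\mathbf 1[c=y_{|u|+1}]}{Q_{A^I}(u)+\sigma}.$$
The masses in this expression are products of entries of on-path forecasts, so they do not depend on $I$. These trees therefore form a family to which Equation (10) applies. Integrating over $\sigma$ and using Equation (9) gives
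$$\sum_I(-1)^{|I|}F(A^I)=0. \tag{11}$$
Both $H$ and $A\mapsto Q_A$ are continuous up to the boundary. Hence Equation (11) holds for all trees $A,A'$.

For each $i\ge1$, choose $A'_{v_i}$ to give probability zero to the label leading toward $v$. This is possible because $K\ge2$. Leave $A'_v$ arbitrary. If $I$ contains some $i\ge1$, then $Q_{A^I}(v)=0$. Toggling $0$ in such an $I$ changes neither the induced law nor the value of $F$, so these terms cancel in pairs. What remains of Equation (11) is $F(A)=F(A^{\{0\}})$. This proves Lemma 4. □

## C PROOF OF THE WINDOW REPRESENTATION

The functions $J_u$ of Equation (4) are positively homogeneous, and they are nonnegative by superadditivity. Their sum telescopes:
$$H(z)=\sum_xz(x)H(\delta_x)+\sum_uJ_u(z). \tag{12}$$

We claim that $J_u(z)$ is determined by the vector $(z(uw))_{w\in\mathcal Y^{k_u}}$. If $|u|+k_u=T$, this vector is $z^u$ itself and there is nothing to prove. Otherwise $k_u=q+1$.

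Let $z,z'$ be supported below $u$ and have equal masses at depth $|u|+q+1$. We can change $z$ into $z'$ one child subtree at a time, preserving those masses. So assume that they differ only below one child $uc$. If $z(uc)=0$, then $z=z'$. Otherwise it suffices to show that
$$H(z)-H(z^{uc})=H(z')-H(z'^{\,uc}). \tag{13}$$

Start from $z^{uc}$ and $z'^{\,uc}$. For each leaf $y$ below $u$ but not below $uc$, in turn, add the mass $z(y)=z'(y)$ at $y$ to both vectors. Let $r,r'$ be the two vectors just before $y$ is added. They have the same total mass $\mu>0$. They agree outside the subtree of $uc$, and they have equal masses at all depths up to $|u|+q+1$.

It follows that $\tau(r)$ and $\tau(r')$ can differ only at nodes $v$ in the subtree of $uc$ with $|v|\ge|u|+q+1$. Each such $v$ is off the path of $y$, as are its $q$ proper ancestors at depths $|u|+1,\dots,|u|+q$. Apply Lemma 4 with $s=z(y)/\mu$ to these nodes one at a time. Since $Q_{\tau(r)}=r/\mu$ and $Q_{\tau(r')}=r'/\mu$, homogeneity gives
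$$H(r+z(y)\delta_y)-H(r)=H(r'+z(y)\delta_y)-H(r').$$
Summing over $y$ proves Equation (13), and hence the claim.

For $\xi\in\mathbb R_+^{\mathcal Y^{k_u}}$, define $h_u(\xi)=J_u(\Lambda_u\xi)$, where the linear map $\Lambda_u$ spreads each mass $\xi(w)$ uniformly over the leaves extending $uw$. By the claim,
$$J_u(z)=h_u\big((z(uw))_w\big). \tag{14}$$
Equations (12) and (14), with homogeneity, give Equation (2).

By Equation (4), each $h_u$ is a difference of finite concave functions. It is therefore differentiable almost everywhere on the positive orthant. Its points of nondifferentiability form a cone, so they also form a null subset of the open simplex. On interior trees, $Q_A[u]$ is the image of the forecasts $(A_{uw})_{|w|<k_u}$ under a diffeomorphism onto that simplex. So $h_u$ is differentiable at $Q_A[u]$ for almost every $A$. There are finitely many nodes, and hence almost every interior tree is regular.

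Finally, let $A$ be regular. Positive scaling of the argument preserves both the differentiability and the gradient of $h_u$. Equations (12) and (14) then show that $H$ is differentiable at $Q_A$, and that its partial derivative in coordinate $x$ is the right side of Equation (3). The supergradient $M_T(\cdot,A)$ must equal this gradient. This proves Theorem 3. □

## D PROOF OF THE WINDOW COMPARISON

For $s=1,\dots,T-k+1$, let $\mu_s$ be the law of $(m_s,\dots,m_{s+k-1})$, and set
$$\nu_s=\mu_s-\lambda^k\delta_{(1,\dots,1)}.$$
Independence makes each $\nu_s$ nonnegative. The measures $\nu_s$ and $\nu_{s+1}$ have the same marginal on their $k-1$ shared coordinates. For $k=1$, this means that their total masses agree.

We construct a nonnegative measure $\nu$ on $\{0,1\}^T$ with all these marginals. Start with $\nu_1$ on the first $k$ coordinates. Given a measure on the first $s+k-1$ coordinates with window marginals $\nu_1,\dots,\nu_s$, append one coordinate using its conditional law under $\nu_{s+1}$ given the preceding $k-1$ coordinates. On patterns of mass zero, use any conditional law. The earlier marginals are preserved. The new window has marginal $\nu_{s+1}$ because the shared marginals agree.

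Each summand $f_j$ of $f$ depends on a single window, so
$$\int f_j\,d\nu=\mathbb E f_j(m)-\lambda^kf_j(1,\dots,1).$$
Summing over $j$ gives $\mathbb Ef(m)-\lambda^kf(1,\dots,1)=\int f\,d\nu\ge0$. This proves Lemma 5. □

## E WHY INDEPENDENT OUTCOMES ARE NOT ENOUGH

We show that Equations (5) and (8) both fail with one query if truthfulness is required only for independent outcomes. Take binary labels, and identify each forecast with its probability of $1$. Let $p_t$ be the realized forecast in round $t$, and let $r_t$ be the forecast at the all-zeros history of length $t-1$. Consider the squared-count statistic
$$V(x,p)=\frac1T\Big(\sum_t(x_t-p_t)\Big)^2.$$
The evaluator picks a uniform round $s$, reads $r_s$ with at most one query, and outputs $\frac13\big(V(x,p)+2T|p_s-r_s|\big)\in[0,T]$.

The function $V$ is $2$-Lipschitz in each $p_t$. Therefore
$$3M_T(x,A)=V(x,p)+2\sum_t|p_t-r_t|\ge V(x,r),$$
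with equality when the forecasts depend only on the round. The vector $r$ does not depend on $x$. For independent outcomes with means $\mu_t$,
$$\mathbb E V(X,r)=\frac1T\sum_t\mu_t(1-\mu_t)+\frac1T\Big(\sum_t(\mu_t-r_t)\Big)^2.$$
So the tree that reports $\mu_t$ at every node of round $t$ is optimal among all trees.

For this measure, $3L_T(\alpha,\beta)=\alpha(1-\alpha)+T(\alpha-\beta)^2$. It is thus product-complete and product-sound, and it violates Equation (5) for large $T$. The trees $B^X$ of Section 7 have linear expected bias, so it also violates Equation (8).
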